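\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{Smoothing Linear Codes of Any Isometry Class by R\'enyi Divergence, with Sharp Bounds for Self-Dual Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code smooths a noise distribution if a random codeword plus noise is almost uniform. Yan and Ling showed that a random linear $[n,k]$ code over $\F_q$ smooths every additive noise $W$ in R\'enyi divergence $D_\alpha$ of any fixed order $\alpha\in(1,\infty)$, once the gap $s=H_\alpha(W)-(n-k)$ is at least $\varepsilon n$. We prove that the average over all codes can be replaced by the average over the orbit of \emph{any single code} under a symplectic, orthogonal or unitary group. For fixed $q$ and $\alpha$ it is enough that $s\to\infty$. For real $\alpha\ge2$ and $\alpha+25\le s\le n/2$, the mean of $q^{(\alpha-1)D_\alpha}$ is $1+O(q^{\alpha+2-s})$, with an absolute constant. It follows that random binary self-dual codes, which Yan and Ling treated only under KL divergence, smooth at every finite order $\alpha>1$ if $s\to\infty$ and the noise has unbiased parity. For these codes the bound is sharp up to a constant factor: on suitable noise, every self-dual code needs a gap of about $\alpha$, and at order $\infty$ all of them fail on a noise of min-entropy above $n-1$. Finally, for each $\alpha>2$ and each prime $t$ with primitive root $2$, we give a noise with a gap linear in $t$ on which all double circulant codes of length $2t$ fail.
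\end{abstract}

\tableofcontents

\section{Introduction}

\par\textbf{Smoothing Parameter.}
Smoothing bounds say how much noise is needed to hide a lattice or a code. They underlie security reductions for lattice problems \cite{MR07} and for Learning Parity with Noise \cite{BLVW19}, and information theory studies the same question as channel resolvability \cite{HV93}. Let $C$ be an $[n,k]$ code over $\F_q$, let $U_C$ be a uniform codeword, and let $N\sim W$ be independent noise. Write
\[
D_\alpha(C)=D_\alpha(U_C+N\,\|\,U_{\F_q^n}),\qquad M_\alpha=\E_{C\sim\mathcal B}\,q^{(\alpha-1)D_\alpha(C)},\qquad s=s_\alpha=H_\alpha(W)-(n-k),
\]
where $\mathcal B$ is an ensemble of codes. Every code has $D_\alpha(C)\ge -s$, so the aim is to smooth with a small positive \emph{gap} $s$.

For the ensemble of all $[n,k]$ codes, the main theorem of Yan and Ling \cite[Theorems 1--3]{YL24} states that $s\ge\varepsilon n$ implies $\E D_\alpha(C)\to0$ for each fixed $\alpha\in(1,\infty)$, with $M_\alpha\le1+O(q^{-\varepsilon n})$ when $\alpha\ge2$. Pathegama and Barg independently proved $M_\alpha\le(1+q^{\alpha-s})^\alpha$ for integers $\alpha\ge2$ \cite{PB24a}, and later studied hash families with higher-order universality \cite{PB24b}. Order $\infty$ was treated, with high probability over the code, by Dhar and Dvir \cite{DD24}, Doron et al.\ \cite{DLM26} and Lund \cite{Lun26}. For fixed $q$ and noise that is uniform on a set, Lund shows that a gap of $\log_q n+\omega(1)$ is enough.

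\par\textbf{Structured Codes.}
Applications often prescribe how a code meets its dual. Examples are self-dual codes, codes with a given hull $C\cap C^\perp$ up to isometry, and stabilizer codes; see \cite{Ish26} for uniform samplers. Such a family can be a $q^{-\Theta(n^2)}$ fraction of all codes, so the results above say nothing about it. Their proofs do not transfer directly either. The moment bounds of \cite{YL24,PB24a} use that $r$ independent vectors lie in the code with probability at most $q^{-r(n-k)}$. For self-dual codes and mutually orthogonal vectors this fails by a factor $q^{\Theta(r^2)}$.

Yan and Ling consider two structured ensembles. They treat doubly-even self-dual codes under KL divergence, and double circulant codes under KL divergence and, for noise of unbiased parity, at orders below $2$. Other related work concerns special test sets: list decoding of random self-orthogonal codes \cite{JXZ15}, and integer moments of the intersection of a random isotropic subspace with a fixed maximal one \cite[Lemma 9]{CK26}.

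\par\textbf{Main Contributions.}
We show that the smoothing theorem holds inside every isometry class. Take any $[n,k]$ code and apply a random isometry of a nondegenerate alternating, quadratic or Hermitian form. Then for every noise and every real $2\le\alpha\le n/2-1$,
\[
M_\alpha^{1/(\alpha-1)}\le 1+K\,q^{\alpha+2-\min(s,\,n/2)},
\]
where $K$ is an absolute constant (Theorem \ref{thm:main}). At rates up to $1/2$ the minimum equals $s$ and no upper limit on $\alpha$ is needed. Orders in $(1,2]$ are covered by Theorem \ref{thm:low}. For binary self-dual codes and noise of unbiased parity, the worst-case value of $M_\alpha-1$ has order $2^{\alpha-s}$ when $\alpha\ge2$ and $s\ge\alpha+27$, and the lower bound holds for each individual code (Theorems \ref{thm:sd} and \ref{thm:shadow}).

Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} proves the main theorem. Sections \ref{sec:sd} and \ref{sec:qc} treat self-dual and quasi-cyclic codes. Section \ref{sec:app} records a consequence for security reductions.

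Our results compare with earlier work as follows. (a) The bounds of \cite{YL24,PB24a} average over all codes, while ours hold on each orbit. When run on all codes, our argument also sharpens their bounds for $\alpha\ge2$ (Theorem \ref{thm:rlc}). (b) A typical linear code needs only a logarithmic gap on noise that is uniform on a set \cite{Lun26}, whereas on some such noise every self-dual code needs a gap linear in $\alpha$. So the dependence on $\alpha$ in the main theorem is not an artifact of taking moments. (c) The double circulant theorem of \cite{YL24} cannot be extended to any order above $2$ (Theorem \ref{thm:qc}).

\section{Preliminary}\label{sec:prelim}

Throughout, $V=\F_q^n$, $m=n-k$, and logarithms are to base $q$. We put $\alpha'=\alpha/(\alpha-1)$. The noise $W$ is an arbitrary distribution on $V$ that does not depend on the code.

\subsection{R\'enyi Entropy and Divergence}

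For $\alpha>1$,
\[
H_\alpha(W)=\frac1{1-\alpha}\log\sum_xW(x)^\alpha,\qquad D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum_xP(x)^\alpha P'(x)^{1-\alpha},
\]
and order $\infty$ is defined by taking limits. The gap $s_\alpha$ is nonincreasing in $\alpha$ and at most $k$. By Jensen's inequality, $\E D_\alpha(C)\le\log M_\alpha^{1/(\alpha-1)}$.

Draw $C\sim\mathcal B$ and then a uniform coset $T$ of $C$. Let $W_T$ be $W$ conditioned on $T$ (uniform on $T$ if $W(T)=0$), and put
\[
X=X(T)=q^mW(T),\qquad \kappa=\sum_{x\in T}W_T(x)^2\le1 .
\]
On $T$, the density of $U_C+N$ relative to the uniform distribution is $X$. Hence $\E X=1$, $\E X^\alpha=M_\alpha\ge1$ and $\E[X^2\kappa]=q^{-s_2}$.

Let $\alpha\ge2$ and $\beta=(\alpha-2)/(\alpha-1)$. Jensen's inequality gives $\kappa^{\alpha-1}\le\sum_xW_T(x)^\alpha$, so $\E[X^\alpha\kappa^{\alpha-1}]\le q^{-(\alpha-1)s}$. By H\"older's inequality, for any event $\mathcal E$,
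\begin{equation}\label{eq:holder}
\E[X^\alpha\kappa;\mathcal E]\le q^{-s}\,\E[X^\alpha;\mathcal E]^{\beta},\qquad \E X^{\alpha-1}\le M_\alpha^\beta .
\end{equation}
We write $S=\E[X^\alpha\kappa]$. In particular $S\le q^{-s}M_\alpha^\beta$.

\subsection{Isometry Classes of Codes}

The following notation handles the three classical geometries together.

\begin{definition}[Classical Space]
A classical space is $V$ together with a nondegenerate form $B$, linear in its first argument, an additive subgroup $\Lambda\subseteq\F_q$, and a map $Q:V\to\F_q/\Lambda$, of one of three types.
\begin{itemize}
\item Symplectic: $B$ is alternating, $\Lambda=\F_q$ and $Q=0$.
\item Orthogonal: $\Lambda=\{0\}$ and $Q$ is a quadratic form with polar form $B$.
\item Unitary: $q$ is a square, $B$ is Hermitian, $\Lambda$ is the kernel of the trace to $\F_{\sqrt q}$, and $Q(x)$ is the coset of elements of trace $B(x,x)$.
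\end{itemize}
An isometry is an invertible linear map preserving $B$ and $Q$. An ensemble of $[n,k]$ codes is \emph{invariant} if $gC$ has the same law as $C$ for every isometry $g$.
\end{definition}

In each case $Q(x\pm y)=Q(x)+Q(y)\pm B(x,y)$ in $\F_q/\Lambda$. Duals are taken with respect to $B$. We use Witt's theorem \cite[Theorem 7.4]{Tay92}: an injective linear map from a subspace of $V$ into $V$ that preserves $B$ and $Q$ extends to an isometry of $V$.

The uniform distribution on the orbit, or \emph{isometry class}, of any code is invariant. So is the uniform distribution on codes with a given value of $\dim(C\cap C^\perp)$. For odd $q$ the dot product defines an orthogonal space. The binary dot product needs a small reduction, given in Section \ref{sec:sd}.

\subsection{Inequalities}

\begin{lemma}\label{lem:ineq}
Let $x\ge0$ and $\phi(x)=(x^{\alpha-1}-1)(x-1)$.
\begin{enumerate}
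\item[(i)] If $1<\alpha\le2$, then $x^\alpha\le1+\alpha(x-1)+|x-1|^\alpha$.
\item[(ii)] If $\alpha\ge2$, then $|x-1|^\alpha\le\phi(x)$. If also $x\ge3/2$, then $x^\alpha\le9\phi(x)$.
\item[(iii)] If $\alpha\ge2$, $u>1$ and $x\le u$, then $x^\alpha\le1+\alpha(x-1)+u^\alpha(x-1)^2/(u-1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the right side minus the left side vanishes at $1$. By subadditivity of $y\mapsto y^{\alpha-1}$, its derivative is nonpositive below $1$ and nonnegative above $1$. In (ii), use $|x^{\alpha-1}-1|\ge|x-1|^{\alpha-1}$; for $x\ge3/2$ the two factors of $\phi$ are at least $x^{\alpha-1}/3$ and $x/3$. For (iii), the quotient
\[
\frac{x^\alpha-1-\alpha(x-1)}{(x-1)^2}=\alpha(\alpha-1)\int_0^1(1-\tau)(1+\tau(x-1))^{\alpha-2}\,d\tau
\]
is nondecreasing in $x$. Compare it with its value at $u$.
\end{proof}

Below, $\chi$ ranges over the $q-1$ nontrivial additive characters of $\F_q$, and $\psi$ over those among them that are trivial on $\Lambda$. The next two estimates are standard.

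\begin{lemma}\label{lem:gauss}
If $E\subseteq V$ is a subspace of codimension $d$ and $z\in V$, then $|\E_{v\in E}\,\psi(Q(z+v))|\le q^{d-n/2}$. Moreover, $F_\psi(x)=\sum_yW(y)\psi(Q(y-x))$ satisfies $\sum_x|F_\psi(x)|^2=q^n\sum_yW(y)^2$.
\end{lemma}

\begin{proof}
The squared modulus of the first average is
\[
\E_{h\in E}\,\psi\big(Q(h)+B(z,h)\big)\,\E_{v\in E}\,\psi(B(v,h))\le\frac{|E\cap E^\perp|}{|E|}\le q^{2d-n}.
\]
For the second claim, expand the square. We have $Q(y-x)-Q(y'-x)=Q(y)-Q(y')-B(y-y',x)$, so the sum over $x$ vanishes unless $y=y'$.
\end{proof}

\section{Random Linear Code Smoothing in an Isometry Class}\label{sec:main}

Let $G$ be a group of invertible linear maps that preserves $\mathcal B$, and let $\Gamma$ be the group of maps $x\mapsto gx+z$ with $g\in G$ and $z\in V$. The law of $T$ is invariant under $\Gamma$. For $\x=(x_1,\dots,x_p)\in V^p$, let $A$ be the affine hull of the $x_i$. Let $\Gamma_\x$ be the subgroup fixing every $x_i$, and let $O_\x(w)$ be the orbit of $w$ under $\Gamma_\x$. We first describe these orbits when $G$ is the isometry group of a classical space.

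\begin{lemma}[Orbit Lemma]\label{lem:orbit}
Let $1\le p\le n/2-1$ and $\eta=q^{p-n/2}$. For $w\in V$, let $\Omega_\x(w)$ be the set of $y$ for which some $c$ in the coset $Q(y)-Q(w)$ satisfies $B(y-w,x_i)=c$ for all $i$. If $w\notin A$, then
\[
O_\x(w)=\Omega_\x(w)\setminus A,\qquad |O_\x(w)|\ge(1-\eta)\,|\Lambda|\,q^{n-p}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the span of the $x_i-x_1$, and let $d=\dim E\le p-1$. We have $y\in\Omega_\x(w)$ exactly when $y-w\in E^\perp$ and $Q(y-x_1)=Q(w-x_1)$. These conditions say that the linear map which fixes $E$ pointwise and sends $w-x_1$ to $y-x_1$ preserves $B$ and $Q$. This map is injective exactly when $y\notin A$. The elements of $\Gamma_\x$ are the maps $x\mapsto x_1+g(x-x_1)$ with $g$ fixing $E$ pointwise, so Witt's theorem gives the first claim.

Detect the condition on $Q$ by characters of $\F_q/\Lambda$ and apply Lemma \ref{lem:gauss} to $E^\perp$. This gives
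\[
|\Omega_\x(w)|\ge|\Lambda|\,q^{n-d-1}\big(1-(q-1)q^{d-n/2}\big).
\]
Also $|A|=q^d\le q^{n-d-1}q^{d-n/2}$. The orbit therefore has at least $|\Lambda|q^{n-d-1}(1-q^{d+1-n/2})$ elements, and $d+1\le p$.
\end{proof}

\subsection{R\'enyi Divergence for $\alpha\in(1,2]$}

These orders need only a second moment and interpolation, a method familiar from privacy amplification \cite{Dup23}.

\begin{theorem}\label{thm:low}
Let $\mathcal B$ be an invariant ensemble in a classical space with $n\ge4$. For $1<\alpha\le2$ and every noise,
\[
M_\alpha-1\le\E|X-1|^\alpha\le2q^{(\alpha-1)(1-s)} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:orbit} with $p=1$ and $x_1=0$, the $G$-orbit of any $\xi\ne0$ has at least $q^{n-1}/2$ elements. The probability that $\xi\in C^\perp$ is constant on this orbit, and $|C^\perp|=q^m$. So this probability is at most $2q^{1-k}$.

Consider the linear operator that sends $f:V\to\mathbb C$ to the random variable $\E_{x\in T}f(x)-\E_{x\in V}f(x)$, where $V$ carries the uniform measure. Its norm on $L^1$ is at most $2$. For fixed $C$ it keeps exactly the Fourier coefficients indexed by $C^\perp\setminus\{0\}$. By Parseval's identity its norm on $L^2$ is therefore at most $(2q^{1-k})^{1/2}$. By the Riesz--Thorin theorem, the $\alpha$-th power of its norm on $L^\alpha$ is at most $2^{2-\alpha}(2q^{1-k})^{\alpha-1}$.

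Take $f=q^nW$. Its image is $X-1$, and $\E f^\alpha=q^{(\alpha-1)(k-s)}$. This proves the second inequality. The first is Lemma \ref{lem:ineq}(i).
\end{proof}

\subsection{R\'enyi Divergence for $\alpha\ge2$}

Write $\alpha=p+\theta$ with $p=\lceil\alpha\rceil-1$ and $0<\theta\le1$. Define
\[
b(T)=\E_{\x\sim W_T^{\otimes p}}\ q^m\sum_{w\in T\setminus A}\frac{W(O_\x(w))}{|O_\x(w)|}.
\]
As in \cite{YL24}, which builds on \cite{HM16}, we expand the integer part of the power and apply Jensen's inequality to the rest. Our bound on the points of $A$ is the rearrangement step of \cite{YL24,PB24a}. The difference is that we average over a stabilizer, so we never need the probability that a tuple lies in the code.

\begin{lemma}[Averaging Lemma for a Group]\label{lem:avg}
For any group $G$ preserving $\mathcal B$ and any $\alpha\ge2$,
\[
M_\alpha\le q^{p-1}S+\E[X^{\alpha-1}b(T)].
\]
\end{lemma}

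\begin{proof}
Expanding $X^p$ gives
\[
M_\alpha=q^{mp}\sum_{\x\in V^p}\prod_iW(x_i)\ \E[X(T)^\theta;\ \x\in T^p].
\]
Fix $\x$ and let $h$ be uniform in $\Gamma_\x$. Then $hT$ has the same law as $T$, and it contains all the $x_i$ exactly when $T$ does. By concavity, the expectation does not decrease when $X(T)$ is replaced by
\[
Y(T,\x)=\E_hX(hT)=q^m\sum_{w\in T}\frac{W(O_\x(w))}{|O_\x(w)|}.
\]
Put $Y(T)=\E_{\x\sim W_T^{\otimes p}}Y(T,\x)$. Summing over $\x$, using concavity again and then H\"older's inequality, we obtain
\[
M_\alpha\le\E[X^pY^\theta]=\E\big[(X^\alpha)^{1-\theta}(X^{\alpha-1}Y)^\theta\big]\le M_\alpha^{1-\theta}\,\E[X^{\alpha-1}Y]^\theta .
\]
Thus $M_\alpha\le\E[X^{\alpha-1}Y]$.

The points of $A$ are fixed by $\Gamma_\x$, so $Y=X\,\E_\x W_T(A)+b$. Consider one of the $q^{p-1}$ affine combinations $\sum_ja_jx_j$, and choose $i$ with $a_i\ne0$. When the other points are fixed, the combination is an injective function of $x_i$. Cauchy--Schwarz then gives $\E_\x W_T(\sum_ja_jx_j)\le\kappa$. Hence $Y\le q^{p-1}X\kappa+b$.
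\end{proof}

For the ensemble of all codes the lemma gives a bound at once.

\begin{theorem}[Smoothing Random Linear Codes]\label{thm:rlc}
If $\mathcal B$ is uniform on all $[n,k]$ codes, then for every real $\alpha\ge2$ and every noise,
\[
M_\alpha^{1/(\alpha-1)}\le1+q^{\lceil\alpha\rceil-2-s}.
\]
\end{theorem}

\begin{proof}
Take $G=\mathrm{GL}_n(\F_q)$. Every $w\notin A$ has orbit $V\setminus A$, and $q^m(q^k-|A|)\le q^n-|A|$. So $b\le1$. Lemma \ref{lem:avg} and \eqref{eq:holder} give $M_\alpha\le(q^{p-1-s}+1)M_\alpha^\beta$, and $1-\beta=1/(\alpha-1)$.
\end{proof}

For an isometry group, $b$ can exceed $1$. However, by Lemma \ref{lem:orbit}, two points $w,y$ share an orbit only if all the $x_i$ satisfy a single linear equation. In the orthogonal case this is the equation of the perpendicular bisector of $w$ and $y$. Thus $b$ is controlled by the $W_T$-measure of hyperplanes, to which Parseval's identity applies. Put
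\[
\Psi=\E\phi(X)=M_\alpha-\E X^{\alpha-1}.
\]

\begin{lemma}[Hyperplane Lemma]\label{lem:hyper}
Let $\mathcal B$ be an invariant ensemble in a classical space, let $G$ be the isometry group, and let $2<\alpha\le n/2-1$. There are nonnegative functions $L_1(T),L_2(T)$ such that
\[
b\le(1-\eta)^{-1}(1+pL_1+q^pL_2),\qquad L_1\le(q-1)\sqrt{L_2},
\]
\[
\E[XL_1]\le(q-1)q^{-s_2},\qquad \E[X^{\alpha-1}L_2]\le2S+4q^{1-s_2}+S^{1/\alpha'}\Psi^{1/\alpha}.
\]
\end{lemma}

\begin{proof}
Fix $T$. Draw $w$ uniformly from $T$ and $y\sim W$ independently, and then draw $c$ uniformly from the coset $Q(y)-Q(w)$. For fixed $\x$ and $w$, the probability that $B(y-w,x_i)=c$ for all $i$ equals $W(\Omega_\x(w))/|\Lambda|$. Since the $x_i$ are independent, Lemma \ref{lem:orbit} gives
\[
b\le(1-\eta)^{-1}\,\E_{w,y,c}Z^p,\qquad Z=q\,W_T\{x:B(y-w,x)=c\}\in[0,q].
\]
Put $f_\chi(v)=\sum_xW_T(x)\chi(B(v,x))$ and $\rho(v)=\frac1{q-1}\sum_\chi|f_\chi(v)|^2$. Then $0\le\rho\le1$, and $\E_{v\in V}\rho(v)=\kappa$ by Parseval's identity. Moreover,
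\begin{equation}\label{eq:Z}
Z-1=\sum_\chi\overline{\chi(c)}\,f_\chi(y-w),\qquad (Z-1)^2\le(q-1)^2\rho(y-w).
\end{equation}
Since $p\ge2$, Lemma \ref{lem:ineq}(iii) with exponent $p$ and $u=q$ gives $Z^p\le1+p(Z-1)+q^p\rho(y-w)$. The first two claims follow with
\[
L_1=|\E_{w,y,c}(Z-1)|,\qquad L_2=\E_{w,y}\,\rho(y-w).
\]

For the third claim, average the identity in \eqref{eq:Z} over $c$. Only the characters $\psi$ survive, and for them $\overline{\psi(c)}\,\psi(B(y-w,x))=\psi(Q(w-x))\,\overline{\psi(Q(y-x))}$. Lemma \ref{lem:gauss}, applied to the subspace $C$, gives
\[
L_1\le q^{m-n/2}\sum_\psi\sum_xW_T(x)|F_\psi(x)|.
\]
Now $\E[XW_T(x)]=W(x)$. By Cauchy--Schwarz and Lemma \ref{lem:gauss}, $\sum_xW(x)|F_\psi(x)|\le q^{n/2}\sum_xW(x)^2$; this is the estimate behind the inner-product extractor \cite{CG88}. The third claim follows because $q^m\sum_xW(x)^2=q^{-s_2}$.

For the last claim, note that $y-w$ takes the value $v$ with probability $q^{-n}X(T+v)$. With $v$ uniform in $V$, therefore,
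\[
L_2=\kappa+\E_v\big[\rho(v)(X(T+v)-1)\big].
\]
The coset $T+v$ has the same law as $T$. H\"older's inequality over $(T,v)$, the bound $\rho^{\alpha'}\le\rho$ and Lemma \ref{lem:ineq}(ii) yield
\[
\E\big[X^{\alpha-1}\rho(v)(X(T+v)-1)\big]\le\E[X^\alpha\rho(v)]^{1/\alpha'}\,\big(\E|X-1|^\alpha\big)^{1/\alpha}\le S^{1/\alpha'}\Psi^{1/\alpha}.
\]
Finally, $\E[X^{\alpha-1}\kappa]\le2S+\frac12\Pr(X<\frac12)\le2S+4q^{1-s_2}$, by Chebyshev's inequality and Theorem \ref{thm:low} at order $2$.
\end{proof}

We can now prove the main theorem. The constant has not been optimized.

\begin{theorem}[Smoothing in Any Isometry Class]\label{thm:main}
Let $\mathcal B$ be an invariant ensemble of $[n,k]$ codes in a classical space with $n\ge4$, and let $W$ be any noise. Let $\alpha\ge2$ be real, and assume that $\alpha\le n/2-1$ or $k\le n/2$. Put
\[
\delta=K\,q^{\alpha+2-\min(s,\,n/2)},\qquad K=3\cdot10^5 .
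\]
Then $M_\alpha^{1/(\alpha-1)}\le1+\delta$, and so $\E D_\alpha(C)\le\log(1+\delta)$. If $\delta\le1/18$, then $M_\alpha\le1+20\delta$.
\end{theorem}

\begin{proof}
The case $\alpha=2$ follows from Theorem \ref{thm:low}. Suppose next that $\alpha>n/2-1$ and $k\le n/2$. The inequality $W(T)^\alpha\le q^{k(\alpha-1)}\sum_{x\in T}W(x)^\alpha$ gives $1\le M_\alpha^{1/(\alpha-1)}\le q^{k-s}\le\delta$, which settles this case.

Now let $2<\alpha\le n/2-1$. Then $\eta\le1/2$, so $(1-\eta)^{-1}\le1+2\eta\le2$. Lemmas \ref{lem:avg} and \ref{lem:hyper} give
\[
\Psi\le q^{p-1}S+2\eta\,\E X^{\alpha-1}+2p\,\E[X^{\alpha-1}L_1]+2q^p\,\E[X^{\alpha-1}L_2].
\]
We split the term containing $L_1$ at $X=3/2$. Since $\alpha-2\le p-1$ and $p(3/2)^{p-1}\le2^p$,
\[
2p\,\E[X^{\alpha-1}L_1;X\le\tfrac32]\le2p(\tfrac32)^{p-1}\E[XL_1]\le2q^{p+1-s_2}.
\]
Since $p^2(q-1)^2\le4q^p$ for all integers $p,q\ge2$,
\[
2pL_1\le\tfrac1{24}+24p^2(q-1)^2L_2\le\tfrac1{24}+96q^pL_2 .
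\]
Also $\E[X^{\alpha-1};X>\frac32]\le6\Psi$ by Lemma \ref{lem:ineq}(ii). Combining these estimates with the last bound of Lemma \ref{lem:hyper}, we get
\[
\tfrac34\Psi\le q^{p-1}S+2\eta\,\E X^{\alpha-1}+2q^{p+1-s_2}+98q^p\big(2S+4q^{1-s_2}+S^{1/\alpha'}\Psi^{1/\alpha}\big).
\]
We have $\alpha'\le2$ and $p\alpha'\le p+2$. Young's inequality therefore gives
\[
98q^pS^{1/\alpha'}\Psi^{1/\alpha}\le\tfrac14\Psi+4^{1/(\alpha-1)}(98q^p)^{\alpha'}S\le\tfrac14\Psi+4\cdot98^2q^{p+2}S .
\]
Moving $\Psi/4$ to the left and collecting terms,
\begin{equation}\label{eq:master}
\Psi\le10^5q^{p+2}\big(S+q^{-s_2}\big)+4q^{p-n/2}\,\E X^{\alpha-1}.
\end{equation}

By \eqref{eq:holder} and $q^{-s_2}\le q^{-s}M_\alpha^\beta$, the right side is at most $\delta M_\alpha^\beta$. Hence $M_\alpha=\E X^{\alpha-1}+\Psi\le(1+\delta)M_\alpha^\beta$, which is the first claim.

For the second claim, apply Lemma \ref{lem:ineq}(iii) with $u=2$ when $X\le2$, and Lemma \ref{lem:ineq}(ii) when $X>2$. With Theorem \ref{thm:low} this gives
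\begin{equation}\label{eq:M}
M_\alpha\le1+2^\alpha\,\E(X-1)^2+9\Psi\le1+2^{\alpha+1}q^{1-s_2}+9\Psi .
\end{equation}
So $M_\alpha\le1+\delta+9\delta M_\alpha$. If $\delta\le1/18$, it follows that $M_\alpha\le1+20\delta$.
\end{proof}

The condition $\delta\le1/18$ holds whenever $\min(s,n/2)\ge\alpha+25$. For fixed $q$ and $\alpha\in(1,\infty)$, Theorems \ref{thm:low} and \ref{thm:main} show that $\E D_\alpha(C)\to0$ along any sequence of isometry classes with $s\to\infty$.

\subsection{Exponents Analysis}

For a fixed order, the same proof separates the roles of $H_2$ and $H_\alpha$.

\begin{corollary}
Fix $q$ and a real $\alpha>2$. For all large $n$, every invariant ensemble and every noise satisfy
\[
M_\alpha-1=O_{q,\alpha}\big(q^{-s_2}+q^{-(\alpha-1)s_\alpha}+q^{-n/2}\big).
\]
The last term can be omitted if $k\le n/2$.
\end{corollary}

\begin{proof}
Splitting at $X=3/2$ and using \eqref{eq:holder} and Lemma \ref{lem:ineq}(ii), we get $S\le(3/2)^{\alpha-2}q^{-s_2}+q^{-s}(9\Psi)^\beta$. Insert this into \eqref{eq:master}, and bound $\E X^{\alpha-1}\le M_\alpha$ by \eqref{eq:M}. The result is
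\[
\Psi\le O\big(q^{-s_2}+q^{-n/2}\big)+O(q^{-s})\Psi^\beta+O(q^{-n/2})\Psi .
\]
By Young's inequality the middle term is at most $\Psi/4+O(q^{-(\alpha-1)s})$. The last term is at most $\Psi/4$ for large $n$. Solve for $\Psi$ and apply \eqref{eq:M}. The final remark holds because $s_2\le k$.
\end{proof}

Thus the decay exponent $\min\{s_2,(\alpha-1)s_\alpha\}/n$, obtained in \cite{YL24} for all codes and integer orders, is achieved at every real order $\alpha>2$ by every isometry class of rate at most $1/2$.

\section{Random Self-Dual Code Smoothing}\label{sec:sd}

Let $q=2$ and $n=2t\ge6$. In this section $\mathcal B$ is uniform either on all self-dual codes or, when $8\mid n$, on all doubly-even self-dual codes. The second ensemble is the one considered in \cite{YL24}.

A self-dual code satisfies $\langle\one\rangle\subseteq C\subseteq\one^\perp$, so adding a codeword does not change the parity of the weight. Let $\pi=(\pi_0,\pi_1)$ be the law of the parity of $N$, and put $d_\alpha=D_\alpha(\pi\|U_{\F_2})$. By data processing, $D_\alpha(C)\ge d_\alpha$ for every self-dual code. A condition on parity is therefore necessary, also for the KL statement in \cite{YL24}. We say that the parity is \emph{unbiased} if $\pi_0=1/2$.

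\subsection{Finite Orders}

At each finite order, parity is the only obstruction once $s\to\infty$.

\begin{theorem}[Smoothing Random Self-Dual Codes]\label{thm:sd}
For either ensemble and every noise,
\begin{align*}
M_\alpha&\le2^{(\alpha-1)d_\alpha}+16\cdot2^{-(\alpha-1)s} &&(1<\alpha\le2),\\
M_\alpha^{1/(\alpha-1)}&\le2^{d_\alpha}+16K\,2^{\alpha-s} &&(2\le\alpha<\infty).
\end{align*}
If the parity is unbiased, $\alpha\ge2$ and $s\ge\alpha+27$, then $M_\alpha\le1+320K\,2^{\alpha-s}$.
\end{theorem}

\begin{proof}
The dot product makes $V'=\one^\perp/\langle\one\rangle$ a symplectic space of dimension $2(t-1)$. The map $C\mapsto C'=C/\langle\one\rangle$ is a bijection from self-dual codes to self-dual subspaces of $V'$. If $8\mid n$, then $Q(v)=\mathrm{wt}(v)/2\bmod2$ is a quadratic form on $V'$ whose polar form is the dot product, and $C$ is doubly-even exactly when $Q$ vanishes on $C'$. In both cases $C'$ has an invariant law and rate $1/2$.

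Let $e$ be a vector of weight one. For $i\in\{0,1\}$ with $\pi_i>0$, let $W^{(i)}$ be the law of $N+ie$ in $V'$, conditioned on $N$ having parity $i$. Denote its gap by $s^{(i)}$ and the corresponding moment by $M^{(i)}$. The quotient map is two-to-one, so $\sum(W^{(i)})^\alpha\le2^{\alpha-1}\pi_i^{-\alpha}\sum W^\alpha$. Equivalently,
\[
2^{-s^{(i)}}\le\pi_i^{-\alpha'}2^{-s}.
\]
A coset $T$ of parity $i$ corresponds to the coset $T'=(T+ie)/\langle\one\rangle$ of $C'$, and $X(T)=2\pi_i\cdot2^{t-1}W^{(i)}(T')$. Half of the cosets have each parity. Hence
\[
M_\alpha=2^{\alpha-1}\sum_i\pi_i^\alpha M^{(i)},\qquad\text{while}\qquad2^{(\alpha-1)d_\alpha}=2^{\alpha-1}\sum_i\pi_i^\alpha .
\]

For $\alpha\le2$, Theorem \ref{thm:low} gives $\pi_i^\alpha M^{(i)}\le\pi_i^\alpha+4\cdot2^{-(\alpha-1)s}$, and the first bound follows. For $\alpha\ge2$, Theorem \ref{thm:main} gives $\pi_i^\alpha M^{(i)}\le(\pi_i^{\alpha'}+4K2^{\alpha-s})^{\alpha-1}$. Minkowski's inequality in $\ell^{\alpha-1}$ then gives the second bound. Under the last hypotheses, $M_\alpha$ is the mean of $M^{(0)}$ and $M^{(1)}$, and Theorem \ref{thm:main} applies to each with $\delta\le16K2^{\alpha-s}\le1/18$.
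\end{proof}

\subsection{Optimality and Order Infinity}

The lower bound comes from the shadow of a self-dual code \cite{CS90}, which is the coset on which a quadratic form refining the inner product is constant. Noise supported on a quadric gives this coset about twice its share.

\begin{theorem}\label{thm:shadow}
For each integer $1\le j\le t-1$ there is a noise, uniform on a set and of unbiased parity, with gap $s=\log_2(2^j+1)$ at all orders, such that \emph{every} self-dual code satisfies
\begin{align*}
2^{(\alpha-1)D_\alpha(C)}&\ge1+2^{\alpha-s}/6 &&(2\le\alpha\le j-3),\\
D_\alpha(C)&\ge1-j/\alpha-2^{1-j} &&(1<\alpha\le\infty).
\end{align*}
\end{theorem}

\begin{proof}
Write $V'$ as an orthogonal sum $V_0\oplus V_1$ of symplectic spaces with $\dim V_0=2j$. Let $I$ be a self-dual subspace of $V_1$, of dimension $t-1-j$. In symplectic coordinates on $V_0$, put $Q_0=\sum_{l=1}^ju_lv_l$. Its zero set $P_0$ has $2^{j-1}(2^j+1)$ elements. Let $N'$ be uniform on $P_0+I$. Let $N$ be a uniform lift of $N'$ to $\one^\perp$, plus $e$ with probability $1/2$. Then $N$ has unbiased parity and is uniform on a set of size $2^t(2^j+1)$. As in the previous proof, the divergence of $(C,N)$ equals that of $(C',N')$.

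Put $r=\dim(C'\cap I)$. The space $C'\cap(V_0+I)=(C'+I)^\perp$ has dimension $j+r$. Its projection $C_0$ to $V_0$ is self-orthogonal of dimension $j$, hence self-dual. For $x\in V_0$, the map
\[
c\longmapsto Q_0(x+c)-Q_0(x)=Q_0(c)+B(x,c)
\]
is linear on $C_0$, and it vanishes for exactly one coset $x+C_0$. Each of the other $2^j-1$ cosets contains $2^{j-1}$ points of $P_0$. By counting, the exceptional coset contains $2^j$ of them.

For $x\in V_0$ and $z\in I$, the coset $x+z+C'$ contains $2^r|(x+C_0)\cap P_0|$ points of $P_0+I$. Its value of $X$ is thus $2^r/(1+2^{-j})$, or twice this if $x+C_0$ is exceptional. For $x+z=N'$ the exceptional case has probability $2/(2^j+1)$. Therefore
\[
2^{(\alpha-1)D_\alpha(C)}=\E_{N'}X(N'+C')^{\alpha-1}\ge(1+2^{-j})^{-\alpha}\big(1+(2^\alpha-1)2^{-j}\big).
\]
The right side is at least $2^{\alpha-j}(1+2^{-j})^{-\alpha}$. Since $D_\alpha(C)\ge0$, this gives the second claim for finite $\alpha$, and order $\infty$ follows by taking a limit.

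If $2\le\alpha\le j-3$, use $(1+2^{-j})^{-\alpha}\ge1-\alpha2^{-j}$. The right side is then at least
\[
1+2^{-j}\big(2^\alpha-1-\tfrac98\alpha\big)\ge1+\tfrac3{16}2^{\alpha-j}\ge1+2^{\alpha-s}/6. \qedhere
\]
\end{proof}

\begin{corollary}
Consider either self-dual ensemble and noise of unbiased parity, as $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $\alpha\ge2$ depend on $n$. If $s-\alpha\to\infty$, then $\E D_\alpha(C)\to0$. Conversely, let $\alpha\to\infty$ with $\alpha\le n/2$, and fix $c\in(0,1)$. Then some noise with $s\ge(1-c)\alpha$ has $D_\alpha(C)\ge c-o(1)$ for every self-dual code.
\item[(ii)] If $s_\infty\to\infty$, then $\E D_\infty(C)\le(1+o(1))\,n/(2s_\infty)$. In particular, $\E D_\infty(C)\le1+o(1)$ when $H_\infty(W)=n-o(n)$. Some noise with $H_\infty(W)>n-1$ has $D_\infty(C)\ge1-o(1)$ for every self-dual code.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:sd} and from Theorem \ref{thm:shadow} with $j=\lceil(1-c)\alpha\rceil$. A code has $2^t$ cosets, so $D_\infty(C)\le D_\alpha(C)+t/\alpha$. For the upper bound in (ii), apply (i) with $\alpha=s_\infty-\sqrt{s_\infty}$, and note that $t/s_\infty\ge1$. For the lower bound take $j=t-1$.
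\end{proof}

\section{Quasi-Cyclic Code Smoothing}\label{sec:qc}

Let $t$ be an odd prime with primitive root $2$. The double circulant codes are $C_a=\{(l,la)\}$, where $l$ ranges over $\F_2[x]/(x^t-1)$ and $a$ is a fixed element of this ring. This family is not covered by Theorem \ref{thm:main}, and we show that no such theorem holds for it above order $2$. The obstruction is due to Alon et al.\ \cite[Theorem 8]{ADM99}, who found small sets in a plane over a field of square order with a rich line in every direction. We mix a set of this kind with uniform noise.

\begin{theorem}\label{thm:qc}
Let $\alpha>2$ and $\gamma=\frac{(\alpha-2)(t-1)}{4(\alpha-1)}$. There is a noise on $\F_2^{2t}$ of unbiased parity with $s\ge\gamma-1$ such that $D_\alpha(C_a)\ge\gamma$ for every $a$.
\end{theorem}

\begin{proof}
The ring $F=\F_2[x]/(1+x+\dots+x^{t-1})$ is a field with $r^2$ elements, where $r=2^{(t-1)/2}$. Reduction is a four-to-one linear map $\F_2^{2t}\to F^2$ that sends $C_a$ to a line of finite slope. Its kernel contains a vector of odd weight. Put
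\[
\Sigma=\{(y,\ uy+u^r):u,y\in F,\ y^{r+1}=1\}.
\]
Each of the $r+1$ admissible values of $y$ is an $(r-1)$-th power, so the additive map $u\mapsto uy+u^r$ has a kernel of size $r$. Thus $|\Sigma|=r(r+1)$. For every slope $u$, the line $\{(y,uy+u^r):y\in F\}$ contains a fraction $1/r$ of $\Sigma$.

Let $W'=(1-\lambda)U_{F^2}+\lambda U_\Sigma$, where $\lambda^\alpha=r^{-(\alpha-2)/2}=2^{-(\alpha-1)\gamma}$. Let $W$ be its uniform lift to $\F_2^{2t}$, which has unbiased parity. Since $2^\gamma\le r^2$,
\[
\sum_zW'(z)^\alpha\le2^{\alpha-1}\big(r^{-4(\alpha-1)}+\lambda^\alpha r^{-2(\alpha-1)}\big)\le2^\alpha\,2^{-(\alpha-1)(t-1+\gamma)}.
\]
Hence $H_\alpha(W)=2+H_\alpha(W')\ge t-1+\gamma$, that is, $s\ge\gamma-1$.

Now partition $F^2$ into the $r^2$ lines parallel to the image of $C_a$. One of them has $W'$-mass at least $\lambda/r$, and adding a codeword does not change the line. By data processing,
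\[
2^{(\alpha-1)D_\alpha(C_a)}\ge r^{2(\alpha-1)}(\lambda/r)^\alpha=r^{(\alpha-2)/2}=2^{(\alpha-1)\gamma}.\qedhere
\]
\end{proof}

The theorem concerns worst-case noise. It does not rule out smoothing of particular noise, such as Bernoulli noise, at higher orders.

\section{Application to Security Reduction}\label{sec:app}

R\'enyi divergence enters security proofs through probability preservation \cite{BLR18}. With Theorem \ref{thm:main}, this step is available for codes from any isometry class.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $0<\tau<1$ and let $\ell$ be an integer with $1\le\ell\le\tau/(20\delta)$. With probability at least $1-\tau$ over $C$, every event that has probability $P$ for $\ell$ independent noisy codewords has probability at least $P^{\alpha'}/3$ for $\ell$ independent uniform vectors.
\end{corollary}

\begin{proof}
The hypothesis forces $\delta\le1/20$. By Markov's inequality, $q^{(\alpha-1)D_\alpha(C)}-1\le20\delta/\tau\le1/\ell$ with probability at least $1-\tau$. Let $P_U$ be the probability of the event under uniform vectors. For such a code, H\"older's inequality gives $P\le(1+1/\ell)^{\ell/\alpha}P_U^{1/\alpha'}\le3^{1/\alpha}P_U^{1/\alpha'}$. The claim follows since $\alpha'\le\alpha$.
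\end{proof}

\section{Conclusion}

At every finite R\'enyi order above $1$, a random isometry applied to any linear code smooths arbitrary additive noise at the optimal rate. For binary self-dual codes and noise of unbiased parity, the worst-case gap is asymptotic to $\alpha$ when $\alpha\to\infty$ with $\alpha\le n/2$, and smoothing can fail at order $\infty$. For the double circulant codes of Section \ref{sec:qc} it can fail at every order above $2$.

Two questions remain. We do not know whether the cap $n/2$ on the gap in Theorem \ref{thm:main} is needed at rates above $1/2$. For self-dual codes with unbiased parity and $s_\infty\ge\varepsilon n$, where $0<\varepsilon<1/2$, the worst-case value of $\E D_\infty$ lies between $1-o(1)$ and $1/(2\varepsilon)+o(1)$, and its limit is open.

\begin{thebibliography}{BLVW19}

\bibitem[ADM+99]{ADM99} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. \emph{Journal of the ACM}, 46(5):667--683, 1999.

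\bibitem[BLR+18]{BLR18} S. Bai, T. Lepoint, A. Roux-Langlois, A. Sakzad, D. Stehl\'e, and R. Steinfeld. Improved security proofs in lattice-based cryptography: using the R\'enyi divergence rather than the statistical distance. \emph{Journal of Cryptology}, 31:610--640, 2018.

\bibitem[BLVW19]{BLVW19} Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, and D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. In \emph{EUROCRYPT}, pages 619--635, 2019.

\bibitem[CG88]{CG88} B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 17(2):230--261, 1988.

\bibitem[CK26]{CK26} G. Cho and D. Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099, 2026.

\bibitem[CS90]{CS90} J. H. Conway and N. J. A. Sloane. A new upper bound on the minimal distance of self-dual codes. \emph{IEEE Transactions on Information Theory}, 36(6):1319--1333, 1990.

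\bibitem[DD24]{DD24} M. Dhar and Z. Dvir. Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. \emph{TheoretiCS}, 2024. arXiv:2204.01665.

\bibitem[DLM+26]{DLM26} D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, and J. Ribeiro. Discrepancy for random linear codes. arXiv:2606.24471, 2026.

\bibitem[Dup23]{Dup23} F. Dupuis. Privacy amplification and decoupling without smoothing. \emph{IEEE Transactions on Information Theory}, 69(12), 2023.

\bibitem[HM16]{HM16} M. Hayashi and R. Matsumoto. Secure multiplex coding with dependent and non-uniform multiple messages. \emph{IEEE Transactions on Information Theory}, 62(5):2355--2409, 2016.

\bibitem[HV93]{HV93} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39(3):752--772, 1993.

\bibitem[Ish26]{Ish26} K. Ishizuka. Uniform sampling of linear codes with prescribed hull dimension. arXiv:2611.03578, 2026.

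\bibitem[JXZ15]{JXZ15} L. Jin, C. Xing, and X. Zhang. On the list-decodability of random self-orthogonal codes. \emph{IEEE Transactions on Information Theory}, 61(2), 2015. arXiv:1611.06673.

\bibitem[Lun26]{Lun26} B. Lund. Two-sided linear hashing and quadratic density bounds for smooth lattice coverings. arXiv:2609.20351, 2026.

\bibitem[MR07]{MR07} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 37(1):267--302, 2007.

\bibitem[PB24a]{PB24a} M. Pathegama and A. Barg. R\'enyi divergence guarantees for hashing with linear codes. arXiv:2405.04406, 2024.

\bibitem[PB24b]{PB24b} M. Pathegama and A. Barg. R\'enyi divergence-based uniformity guarantees for $k$-universal hash functions. arXiv:2410.16459, 2024.

\bibitem[Tay92]{Tay92} D. E. Taylor. \emph{The Geometry of the Classical Groups}. Heldermann, 1992.

\bibitem[YL24]{YL24} H. Yan and C. Ling. Smoothing linear codes by R\'enyi divergence and applications to security reduction. arXiv:2405.10124, 2024.

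\end{thebibliography}

\end{document}
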